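# Train then Freeze: How Many Pretrained Features Can ERM Erase before Test-Time Probing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time probing can use only the features that survive training. Ye, Zou and Zhang (2023) observed that empirical risk minimization (ERM) can leave a pretrained extractor worse than it was, and proposed to freeze a fixed fraction of the features. We ask how many features ERM can erase, and how many must be frozen. For their two-layer linear network with a Xavier-scale head, we answer both questions up to constants.

First, a single scalar label can erase every pretrained feature from the weights, at any width. Yet a probe loses only a constant number of features per dyadic scale of training variance. If the training and test covariances are $H$ and $\psi(H)$, the worst-case total loss for norm-bounded probes has order $\sum_j\psi(2^{-j})$. Under the spurious correlation shift of Ye et al., it is bounded by an absolute constant.

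Second, $\Theta(\log^2(1/\epsilon))$ frozen features are sufficient, and in the worst case necessary, to preserve every pretrained probe to accuracy $\epsilon$. They can be found by a PCA after training. The bounds do not depend on the width, dimension, training time or condition number.

## 1 Introduction

A classifier that relies on spurious correlations can fail when the environment changes. Kirichenko et al. (2022) showed that retraining its last layer on a little data from the new environment often repairs it. This strategy succeeds only if the extractor still contains what the new environment needs.

Ye, Zou and Zhang (2023) found that this can fail. When core features are noisier than spurious ones, probing an ERM-trained extractor can be worse than probing the pretrained extractor it started from. Their method, Freeze then Train (FTT), freezes a fraction of the features, chosen by PCA. Their theory starts from a random initialization and follows one test predictor. A pretrained extractor, however, supports many predictors, and we do not know in advance which one will be needed. Two questions remain. *How many pretrained features can training on one label take away from a later probe? How many frozen features are enough to give them all back?*

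In this paper, we show that the answers depend on the **scales of training variance** that the test environment uses. ERM fits these scales one after another, and each stage can overwrite a different feature. With enough scales, all features are lost (Theorem 2). However, on directions of high variance, the late stages act almost as a change of basis among the neurons, and a probe can undo that. Among the directions of variance at least $\nu$, only $O(\log(2/\nu))$ features are ever lost (Theorem 1). Together, these results determine the spectral shifts under which forgetting stays bounded.

This suggests reversing the order of FTT. Train then Freeze (TTF) runs ERM, regresses the pretrained features on the trained ones, and uses the principal components of the residual to select features to keep. We prove that $O(\log^2(1/\epsilon))$ of them suffice (Theorem 3), and that no selection rule achieves a better order (Theorem 4).

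**Related works on feature distortion.** Kumar et al. (2022) lower bound the out-of-distribution error of a fine-tuned two-layer linear network. Their bound concerns the trained head, whereas we refit the head. Davari et al. (2022) observe empirically that refitted probes reveal much less forgetting than the original heads do.

**Related works on low-dimensional training dynamics.** For whitened inputs and orthogonal initialization, Yaras et al. (2023) prove that the updates of a linear network stay in a subspace of twice the output dimension. Xu et al. (2026) study smooth activations, with whitened inputs and a fixed head. For ordinary linear regression, Mao et al. (2025) bound the dimension of training trajectories using singular value estimates such as those of Beckermann and Townsend (2017), and Gupta et al. (2021) determine their worst-case length. These last bounds deteriorate with the condition number. Theorem 2 shows that no low-rank statement about the weights can hold uniformly in our setting, so our guarantees have to use the probe.

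## 2 Preliminary

Inputs are row vectors $x\in\mathbb R^{1\times d}$, and labels are scalars. Let $H$ and $H_{te}$ denote $\mathbb E[x^\top x]$ in the training and test environments, and write $\|w\|_H^2=w^\top Hw$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The letter $C$ denotes an absolute constant that may change from line to line.

**Test-time probing.** An extractor is a matrix $W\in\mathbb R^{d\times m}$. Its probing error is $\ell_{te}(W)=\min_a\frac12\mathbb E_{te}(xWa-y)^2$.

**Forgetting.** Training starts from a pretrained extractor $W_0=(w_1,\dots,w_m)$ and produces $W(t)$. We measure forgetting by the total error with which probes of norm at most $R$ recover the pretrained features:

$$\mathcal F_R(t)=\sum_{i=1}^m\ \min_{\|a\|\le R}\|W(t)a-w_i\|_{H_{te}}^2 .$$

Completely losing a feature of unit test variance contributes one to this sum.

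**Goal.** We want to bound $\mathcal F_R$, and to find a few frozen features that make the trained extractor nearly as good as $W_0$ for every test label.

## 3 Theory: Understand Forgotten Features under Distribution Shift

The theorems are proved in Appendix A and the lemmas in Appendix B.

### 3.1 Problem Setup

**Data generation mechanism.** We allow any training distribution with finite second moments, including singular $H$. Multiplying $x$ and $y$ by a common constant only rescales time and errors, so we assume

$$\|H\|\le1,\qquad \mathbb E y^2\le 1 .$$

Our main example is the *spurious correlation model* of Ye et al. Here $x=(x_1,x_2)$, the core part $x_1$ has second moment $\Sigma$, and $y=x_1\beta+\epsilon_{core}$. The spurious part is $x_2=y\gamma^\top+\epsilon_{spu}$ in training and $x_2=\epsilon_{spu}$ at test time. The vectors $\beta,\gamma$ have unit norm. The noises are centered and independent, with covariances $\eta_{core}^2$ and $\eta_{spu}^2I$.

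For a vector $z=(z_1,z_2)$ with $s=\gamma^\top z_2$, this model gives

$$\|z\|_H^2=\|z_1+s\beta\|_\Sigma^2+\eta_{core}^2s^2+\eta_{spu}^2\|z_2\|^2,\qquad \|z\|_{H_{te}}^2=\|z_1\|_\Sigma^2+\eta_{spu}^2\|z_2\|^2. \tag{1}$$

Put $\bar\gamma=(0,\gamma)$. Since $\|\beta\|_\Sigma\le1$, it follows that

$$H_{te}\preceq 2H+2\bar\gamma\bar\gamma^\top\preceq\chi_0H,\qquad \chi_0=2+\frac{2}{\eta_{core}^2+\eta_{spu}^2}. \tag{2}$$

**Models.** The network is $x\mapsto xWb$. Throughout, we assume

$$\|W_0\|\le1,\qquad \tfrac32\le\|b_0\|^2\le6. \tag{3}$$

A Xavier uniform head has independent entries in $[-\sqrt{6/(m+1)},\sqrt{6/(m+1)}]$. By Hoeffding's inequality, it satisfies (3) with probability $1-e^{-\Omega(m)}$. This condition on the initialization replaces the assumption of Ye et al. that the predictor stays away from zero during training.

**Optimization.** As in Ye et al., we run gradient flow on the population square loss. Let $v^*=H^\dagger\mathbb E[x^\top y]$, and write

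$$v=Wb,\qquad L(v)=\tfrac12\|v-v^*\|_H^2,\qquad r=H(v^*-v),\qquad h=\|b\|^2 .$$

The flow is $\dot W=rb^\top$, $\dot b=W^\top r$. When $H$ is invertible it converges, and we also allow $t=\infty$.

### 3.2 Theoretical Analysis: Scales Matter

The starting point is a basis of neurons that moves with the head.

**Lemma 1.** *Fix $t_0\ge0$. Let $T$ solve $\dot T=-b\dot b^\top T/h$, starting from the orthogonal projector onto $b(t_0)^\perp$. Then $T(t)$ maps $b(t_0)^\perp$ isometrically onto $b(t)^\perp$ and annihilates $b(t_0)$. The matrix $Z=WT$ satisfies*

$$\|Z\|\le1,\qquad \dot Z=-\,v\,r^\top Z/h. \tag{4}$$

In this basis, a feature changes only by multiples of the current predictor $v$. Once the directions of high variance are fitted, $v$ nearly equals $v^*$ on them. Further changes on those directions therefore accumulate along one fixed vector.

Let $\Pi_\nu$ project onto the eigenvectors of $H$ with eigenvalue at least $\nu$. Let $\psi:[0,1]\to[0,\infty)$ be any nondecreasing function.

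**Theorem 1 (Upper Bound).** *Take $t_0=0$ in Lemma 1. For every $t$ and every $\nu\in(0,1]$,*

$$\|\Pi_\nu(W(t)T(t)-W_0)\|_F^2\le C\log(2/\nu). \tag{5}$$

*If $H_{te}\preceq\psi(H)+N$ with $N\succeq0$, then*

$$\mathcal F_1(t)\le C\sum_{j\ge0}\psi(2^{-j})+4\operatorname{tr}N .$$

*In particular, $\mathcal F_1(t)\le C$ in the spurious correlation model, for all noise levels.*

Each dyadic scale may contain arbitrarily many input directions, but it costs only a constant number of features. The next theorem shows that this cost can be incurred at a constant fraction of the scales.

**Theorem 2 (Lower Bound).** *For every $\delta\in(0,1)$ there is $\tau\ge2$ such that the following holds for every $m$. Let $d=4m+1$, and take*

$$H=\operatorname{diag}(\tau^{-4j})_{j\le d},\qquad v_j^*=\tau^j,\qquad y=xv^*,\qquad W_0=(\mathbf e_2,\mathbf e_4,\dots,\mathbf e_{2m}).$$

*For every head satisfying (3), each of the rows $2,4,\dots,2m$ of $W(\infty)$ has norm at most $\delta$. The projection of each $w_i$ onto the column space of $W(\infty)$ also has norm at most $\delta$.*

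*Consequently, for each finite $R\ge1$ there is $c_R>0$ such that, for every $\psi$, the supremum of $\mathcal F_R(\infty)$ over instances with $H_{te}=\psi(H)$ is at least $c_R\sum_{j\ge0}\psi(2^{-j})$.*

Thus forgetting under the shift $H\to\psi(H)$ is bounded uniformly in the width if and only if $\sum_j\psi(2^{-j})<\infty$. For $\psi(\lambda)=\lambda^p$ with $0<p\le1$, the worst case has order $1/p$. For $\psi(\lambda)=1/\log(2/\lambda)$, it is infinite. With isotropic test inputs, Theorem 2 rules out recovery even by unconstrained probes.

## 4 Method: Restoring Features for Test-Time Probing

Theorem 1 bounds the total loss, but the few lost features may be the ones that the test label needs. We now restore them.

### 4.1 Method: Train then Freeze

**Step 1. Supervised train stage.** Run ERM from $W_0$ until any time $t$, and let $W=W(t)$.

**Step 2. Unsupervised freeze stage.** Regress $xW_0$ on $xW$ over the training inputs. The residual has second moment

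$$D=W_0^\top HW_0-W_0^\top HW\,(W^\top HW)^\dagger\,W^\top HW_0 .$$

Let $U$ contain the top $\min(q,m)$ eigenvectors of $D$. Output $W_{TTF}=(W_0U,\ W)$.

### 4.2 Theoretical Guarantees of TTF

**Theorem 3 (TTF Bound).** *Let $\epsilon\in(0,1)$ and $q\ge C\log^2(2/\epsilon)$. At every time $t$, at most $q$ eigenvalues of $D$ exceed $\epsilon^2$. Hence, for every test environment with $H_{te}\preceq\chi H$, every square-integrable test label and every $a\in\mathbb R^m$,*

$$\sqrt{2\ell_{te}(W_{TTF})}\le\big(\mathbb E_{te}(xW_0a-y)^2\big)^{1/2}+\epsilon\sqrt\chi\,\|a\| .$$

*In the spurious correlation model, if $W_0a=(\beta,0)$, then $\ell_{te}(W_{TTF})\le\frac12\eta_{core}^2+\frac12\chi_0\epsilon^2\|a\|^2$.*

Since $W_{TTF}$ contains $W$, its probing error is also never larger than that of ERM. The value $\eta_{core}^2/2$ is the optimal test error, and the noise levels enter the number of frozen features needed to approach it only through $\log\chi_0$.

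**Theorem 4 (Optimality of TTF).** *Fix $q\ge1$ and a noise ratio $\eta_{core}/\eta_{spu}\in(0,1]$. There is an instance of the spurious correlation model, with an initialization satisfying (3), that has the following property. For every $F\in\mathbb R^{d\times q}$, some unit vector $a$ satisfies*

$$\min_{a'}\ \mathbb E\big(x\,(F,W(\infty))\,a'-xW_0a\big)^2\ge e^{-C\sqrt q}$$

*in both the training and the test environment.*

So $\Omega(\log^2(1/\epsilon))$ features can be necessary. This holds even when core noise is the smaller noise, the regime in which Ye et al. show that ERM does well on the original label.

### 4.3 Discussions on TTF

**Order of the stages.** A rule that freezes $W_0U$ before seeing the labels and the head may need all $m$ features. Take $H=I$, orthonormal $W_0$ and $q<m<d$. Choose a unit vector $a$ with $U^\top a=0$, set $b_0=\sqrt2a$, and let $v^*$ be a unit vector orthogonal to the columns of $W_0$. Only the feature $Wa$ moves, and it converges to a multiple of $v^*$. The feature $W_0a$ is then orthogonal to every frozen and trained feature.

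**Comparison with FTT.** The guarantee of Ye et al. concerns the original label. It assumes that $\beta$ lies in the top $k$ eigenspace of $\Sigma$, freezes more than $k$ features, and reaches the exact optimum. Theorem 3 is approximate and relative to $W_0$. In return, it covers all test labels and all spectra.

**Computational cost.** TTF adds one regression and one PCA on unlabeled training inputs. It needs no knowledge of the test environment.

## 5 Conclusions

ERM on one label can replace all the features of a pretrained extractor, yet a probe loses only a constant number per scale of training variance. Restoring them to accuracy $\epsilon$ takes $\Theta(\log^2(1/\epsilon))$ frozen features in the worst case.

These results concern population gradient flow on two-layer linear networks with one output. We have not optimized the constants or run experiments. Extensions to several outputs, greater depth and a zero initial head remain open.

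## Appendix A. Proof of Theorems

We use the following estimates throughout. The conservation of $M$ is the usual balancedness law (Du et al., 2018).

**Lemma 2.** *The matrix $M=W^\top W-bb^\top$ is constant, with $-6I\preceq M\preceq I$. At all times,*

$$\tfrac12\le h\le12(1+t),\qquad \|W\|^2\le3h,\qquad \|v\|\le2h,\qquad \big|\|v\|-h\big|\le6,$$

$$L\le6,\qquad -\dot L\ge h\|r\|^2,\qquad \|r\|^2\le12,\qquad \int_0^\infty\|r\|^2dt\le12 .$$

*If $H\succeq\mu I$ with $\mu>0$, then $L(v(t))\le L(v(0))e^{-\mu t}$, and $W,b,T$ converge.*

### A.1 Proof of Theorem 1

**Proof sketch.** We integrate (4). When the residual is small, we replace $v$ by $v^*$, at the cost of a rank-one term. What remains is controlled by a truncated path length.

**Lemma 3.** *Let $\omega_\nu=\|r\|\min\{1,\|r\|/(\nu h)\}$. For $\nu\in(0,1]$, we have $\int_0^\infty\omega_\nu\,dt\le C\log(2/\nu)$.*

Let $X=Z(t)-W_0$. By Lemma 1, $\|X\|\le2$ and

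$$X=-\frac{W_0b_0b_0^\top}{\|b_0\|^2}-\int_0^t\frac{v\,r^\top Z}{h}.$$

At times when $\|r\|\le\nu h$, write $v=v^*-(v^*-v)$ and use $\|\Pi_\nu(v^*-v)\|\le\|r\|/\nu$. At other times, use $\|v\|\le2h$. This gives $\Pi_\nu X=X_1+X_2$, where $\operatorname{rank}X_1\le2$ and $\|X_2\|_*\le2\int\omega_\nu$.

Let $Q$ project onto $\ker X_1$. Then $X_2Q=\Pi_\nu XQ$ has operator norm at most $2$, so

$$\|\Pi_\nu X\|_F^2=\|\Pi_\nu X(I-Q)\|_F^2+\|X_2Q\|_F^2\le8+2\|X_2\|_* .$$

Lemma 3 now gives (5).

Put $\psi_j=\psi(2^{-j})$. We may assume $\sum_j\psi_j<\infty$, so $\psi_j\to0$ and $\psi(0)=0$. By monotonicity,

$$\psi(H)\preceq\sum_{j\ge0}(\psi_j-\psi_{j+1})\,\Pi_{2^{-j-1}} .$$

The columns of $T(t)$ have norm at most one. Using them as probes and summing by parts,

$$\mathcal F_1(t)\le\operatorname{tr}(X^\top H_{te}X)\le C\sum_j(j+1)(\psi_j-\psi_{j+1})+4\operatorname{tr}N=C\sum_j\psi_j+4\operatorname{tr}N .$$

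For the spurious correlation model, use (2) with $\psi(\lambda)=2\lambda$ and $N=2\bar\gamma\bar\gamma^\top$. ∎

### A.2 Proof of Theorem 2

**Proof sketch.** The predictor points along $\mathbf e_1,\mathbf e_2,\dots$ in turn. Feature mass can cross a cut between coordinates only while the predictor is near that cut. Conservation of mass then forces it to shift by one coordinate, from the even coordinates to the odd ones.

Take $\tau$ larger than an absolute constant. The instance satisfies our normalization, and its initial loss lies in $[\tau^{-2}/2,\,2\tau^{-2}]$. For $1\le l<d$, let $t_l$ be the time at which $L=2\tau^{-2l-2}$. Put $t_0=0$ and $t_d=\infty$, and call $[t_{l-1},t_l]$ *stage $l$*. Let $u=v/h$, and let $P_{<j},P_{\le j},P_{>j}$ be the coordinate projectors.

**Lemma 4.** *The following hold in stage $l$.*

*(a) We have $h\ge\tau^{l-1}/4$, and $\|P_{\le j}v\|\le4\tau^j$ for $j\le l$.*

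*(b) The integral of $\|r\|$ over the stage is at most $C\log\tau$.*

*(c) For $j\ge l$,*

$$\|P_{>j}(W-W_0)\|_*\le\tau^{(l-1)/2}\,\tau^{l-j-1},\qquad \|P_{>j}u\|\le h^{-1/2}+2\tau^{l-j-1}.$$

Let $G=ZZ^\top=WW^\top-vv^\top/h$, so that $0\preceq G\preceq I$. For a fixed orthogonal projector $P$, equation (4) gives

$$\tfrac{d}{dt}\operatorname{tr}(PG)=-2\,r^\top GPu .$$

Also $Z^\top v=T^\top Mb$, so $\|Gu\|\le6h^{-1/2}$.

Set $\zeta=\tau^{-1/2}\log\tau$. Summing the bounds of Lemma 4 over stages gives geometric series. Uniformly in $m$ and $1\le j<d$, we obtain

$$\int_{t_1}^{t_j}\|r\|\|P_{>j}u\|+\int_{t_j}^\infty\|r\|\|P_{<j}u\|+\int_{t_1}^\infty\|r\|\|Gu\|=O(\zeta). \tag{6}$$

The time $t_j$ belongs to both stage $j$ and stage $j+1$. Lemmas 2 and 4 therefore give $u(t_j)=\pm\mathbf e_j+O(\zeta)$. Since $\|Gu\|=O(\zeta)$ at this time, $G_{jj}(t_j)=O(\zeta)$. Combining this with (6),

$$\begin{aligned}\operatorname{tr}(P_{<j}G(\infty))&=\operatorname{tr}G(t_j)-\operatorname{tr}(P_{>j}G(t_j))+O(\zeta)\\&=\operatorname{tr}G(t_1)-\operatorname{tr}(P_{>j}G(t_1))+O(\zeta)=\operatorname{tr}(P_{\le j}G(t_1))+O(\zeta).\end{aligned}$$

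Subtracting consecutive identities yields

$$G_{jj}(\infty)=G_{j+1,j+1}(t_1)+O(\zeta),\qquad 1\le j\le d-2. \tag{7}$$

**The rows vanish.** Fix an even $j\le2m$. Lemma 4(c) gives $\|P_{>1}W(t_1)-W_0\|_*\le1/\tau$, and row $j+1$ of $W_0$ is zero. So (7) gives $G_{jj}(\infty)=O(\zeta)$. At $t=\infty$ we have $v=v^*$ and $h\ge\tau^d/2$. The squared norm of row $j$ of $W(\infty)$ is therefore

$$G_{jj}+v_j^2/h\le O(\zeta)+2\tau^{4m-d}=O(\zeta).$$

**The projections vanish.** The same bound at $t_1$ gives

$$\operatorname{tr}G(t_1)\ge\|P_{>1}W(I-bb^\top/h)\|_F^2\ge m-1-2/\tau .$$

By (6), $\operatorname{tr}G(\infty)\ge m-1-O(\zeta)$. Since $G\preceq I$ has rank at most $m-1$, its nonzero eigenvalues at $t=\infty$ are at least $1/2$. The projector $P'$ onto its range thus satisfies $P'\preceq2G$. Hence $\|P'\mathbf e_j\|^2$ and $\|P'u\|^2$ are $O(\zeta)$.

The column space of $W(\infty)$ is the range of $P'$ plus $\mathbb Ru$. Moreover, $\|u\|=1+O(\zeta)$ and $u_j=O(\zeta)$. The projection of $\mathbf e_j$ onto this space therefore has norm $O(\sqrt\zeta)$. A large $\tau=\tau(\delta)$ proves both claims.

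**The consequence.** Taking $\delta=1/(2R)$ gives $\mathcal F_R(\infty)\ge\frac14\sum_{i=1}^m\psi(\tau^{-8i})$ for every $m$. The instance $d=2$, $m=1$, $H=I$, $W_0=\mathbf e_1$, $v^*=\mathbf e_2$ has $\mathcal F_R(\infty)=\psi(1)$. Finally, monotonicity gives

$$\sum_{j\ge0}\psi(2^{-j})\le\lceil8\log_2\tau\rceil\sum_{i\ge0}\psi(\tau^{-8i}).\qquad∎$$

### A.3 Proof of Theorem 3

**Proof sketch.** We split training at a time polynomial in $1/\epsilon$. Before it, the update has small numerical rank. After it, the weights may still change greatly, but Lemma 1 lets the probe undo the change on all but two combinations of features.

**Lemma 5.** *Let $t_*\ge2$ and $t\le t_*$. Then $W(t)-W_0$ is within $C/t_*$, in operator norm, of a matrix of rank at most $C\log^2t_*$.*

**Lemma 6.** *For $s\ge2$, we have $\int_{s^6}^\infty\|r\|^2/h\,dt\le C/s^2$.*

Set $t_*=s^6$. By Lemma 5, there is a subspace of codimension at most $C\log^2s$ on which

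$$\|W(\min(t,t_*))a-W_0a\|\le C\|a\|/s .$$

If $t>t_*$, apply Lemma 1 with $t_0=t_*$. Impose the two further conditions $a\perp b(t_*)$ and $\int_{t_*}^t r^\top Za/h=0$. Then $z=Z(t)a-W(t_*)a$ satisfies $\|z\|\le2\|a\|$, and (4) gives

$$z=\int_{t_*}^t(v^*-v)\frac{r^\top Za}{h},\qquad Hz=\int_{t_*}^t r\,\frac{r^\top Za}{h}.$$

By Lemma 6, $\|z\|_H^2\le\|z\|\|Hz\|\le C\|a\|^2/s^2$.

In either case, on a subspace of codimension at most $C\log^2s$,

$$a^\top Da=\min_{a'}\|W(t)a'-W_0a\|_H^2\le C\|a\|^2/s^2 .$$

Choose $s$ to be a large constant times $1/\epsilon$. The min–max principle gives the eigenvalue claim.

For arbitrary $a$, the vector $W_0UU^\top a$ lies in the span of the frozen features. The remainder $W_0(I-UU^\top)a$ is within $\epsilon\|a\|$ of the span of $W(t)$ in the $H$-norm. It is therefore within $\epsilon\sqrt\chi\|a\|$ of that span in the $H_{te}$-norm. The triangle inequality gives the probing bound.

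In the spurious correlation model, the test loss of a predictor $z$ is $\frac12\eta_{core}^2+\frac12\|z-(\beta,0)\|_{H_{te}}^2$. The last claim follows from (2). ∎

### A.4 Proof of Theorem 4

**Proof sketch.** We start close to the training optimum. To second order, the pretrained features leak into other coordinates through a Cauchy matrix. The geometric nodes of Newman (1964) keep all its singular values large enough.

Set $n=q+2$ and $\theta_i=\frac14e^{-i/\sqrt n}$ for $1\le i\le n$.

**Lemma 7.** *The matrix $K_{ij}=1/(\theta_i+\theta_j)$ satisfies $\lambda_{\min}(K)\ge n^{-1}e^{-\pi^2\sqrt n}$.*

Use one spurious coordinate, with $\gamma=1$. The core coordinates consist of a leading coordinate and two groups $\mathsf A,\mathsf B$ of size $n$. For a small $\delta>0$, take

$$\Sigma=\operatorname{diag}\big(\tfrac14,\ (\theta_i/3)_i,\ (\theta_i/2)_i\big),\qquad \beta=\big(\sqrt{1-2n\delta^2},\ \delta\mathbf 1,\ \delta\mathbf 1\big),\qquad \eta_{spu}^2=\theta_n/4 .$$

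The map $(z_1,s)\mapsto(z_1+s\beta,s)$ and its inverse have norm at most $2$. By (1), both $H$ and $H_{te}$ lie between $(\theta_n/16)I$ and $I$. Also $\mathbb Ey^2\le1$. Minimizing the training loss, as in Lemma 1 of Ye et al., gives

$$v^*=(\alpha\beta,\,1-\alpha),\qquad \alpha=\frac{\eta_{spu}^2}{\eta_{core}^2+\eta_{spu}^2}\ge\frac12 .$$

Let $v_0$ be $v^*$ with groups $\mathsf A$ and $\mathsf B$ set to zero. Let $E\in\mathbb R^{d\times n}$ contain the coordinate vectors of group $\mathsf A$. Initialize $W_0=(v_0/\sqrt2,\ E)$ and $b_0=(\sqrt2,0,\dots,0)^\top$. Then (3) holds and $v(0)=v_0$.

Write $\tilde O$ for bounds up to a factor $e^{C\sqrt n}$, and assume $\delta\le e^{-C'\sqrt n}$ with $C'$ large. Let $\xi=v^*-v$. By Lemma 2, $\sup\|\xi\|$ and $\int\|\xi\|$ are $\tilde O(\delta)$. By Grönwall's inequality, $W$, $b$ and $Z$ stay within $\tilde O(\delta)$ of their initial values.

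We have $\dot\xi=-(WW^\top+hI)r$. Initially, this matrix acts as $3I$ on group $\mathsf A$ and as $2I$ on group $\mathsf B$. For a coordinate $k$ in either group, $r_k=\Sigma_{kk}(\xi_k+\delta\xi_{spu})$. So the $i$th coordinate of either group satisfies $\dot\xi_i=-\theta_i\xi_i+\tilde O(\delta)\|\xi\|$. Uniformly in time,

$$\xi_i(t)=\alpha\delta e^{-\theta_it}+\tilde O(\delta^2).$$

Delete the first column of $Z$, which is always zero. By Lemma 1, the column space of $W(\infty)$ is spanned by $v^*$ and the columns of

$$Y=E+\int_0^\infty\frac{\xi\,r^\top Z}{h}\,dt .$$

Its row blocks are

$$Y_{\mathsf A}=I+\tilde O(\delta^2),\qquad Y_{\mathsf B}=\frac{\alpha^2\delta^2}{6}K\operatorname{diag}(\theta_i)+\tilde O(\delta^3).$$

Take $\delta=e^{-C'\sqrt n}$ with $C'$ large enough. Then $\|Y_{\mathsf A}\|\le2$, and Lemma 7 gives $\sigma_{\min}(Y_{\mathsf B})\ge e^{-C\sqrt n}$.

For a unit vector $a\in\mathbb R^n$ and any $a'$, we get $\|Ya'-Ea\|\ge\frac14e^{-C\sqrt n}$. Indeed, use block $\mathsf A$ if $\|a'\|\le1/4$, and block $\mathsf B$ otherwise.

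Let $P$ project onto the orthogonal complement of the columns of $Y$. Since $q+1<n$, we can choose a unit $a$ such that $PEa$ is orthogonal to $v^*$ and to all columns of $F$. The Euclidean distance from $Ea=W_0(0,a)$ to the span of $(F,W(\infty))$ is then $\|PEa\|\ge\frac14e^{-C\sqrt n}$. Since $H,H_{te}\succeq(\theta_n/16)I$, the theorem follows. ∎

## Appendix B. Proof of Lemmas

### B.1 Proof of Lemmas 1 and 2

Differentiation gives $\dot M=0$, and (3) gives $-6I\preceq M\preceq I$. Evaluating $W^\top W=M+bb^\top$ at $b_0/\|b_0\|$ gives $0\le1-\|b_0\|^2+h$, so $h\ge1/2$. It follows that $\|W\|^2\le1+h\le3h$ and $\|v\|\le2h$. The identity $\|v\|^2=b^\top Mb+h^2$ gives $|\|v\|-h|\le6$.

Next, $-\dot L=h\|r\|^2+\|\dot b\|^2$. Since $\|v^*\|_H\le1$, the initial loss is at most $(1+\sqrt6)^2/2<6$. This yields $\|r\|^2\le2L\le12$, $\int\|r\|^2\le12$ and $\|b\|\le\sqrt6+\sqrt{6t}$. If $H\succeq\mu I$, then $-\dot L\ge\mu L$. In that case $r$ decays exponentially, and $W,b,T$ converge.

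For Lemma 1, differentiation shows that $b^\top T$ is constant, hence zero. It follows that $T^\top T$ is constant, which proves the isometry claim. Finally, $Z^\top Z=T^\top MT\preceq I$ and

$$\dot Z=rb^\top T-Wb\,r^\top WT/h=-v\,r^\top Z/h .\qquad∎$$

### B.2 Proof of Lemma 3

We integrate over loss levels, as in Łojasiewicz-type length bounds (Bolte et al., 2010). By Lemma 2,

$$\omega_\nu\le\frac{-2\dot L}{h\|r\|+\nu h^2}. \tag{8}$$

Let $f(s)=\min_{\|w\|\le s}L(w)$. This function is convex, at most $1/2$, and strictly decreasing until it reaches zero. By strict decrease and the convexity of $L$,

$$0<L(v)\le f(s)\ \Longrightarrow\ \|v\|\ge s,\qquad\qquad L(v)-f(s)\le\|r\|(\|v\|+s). \tag{9}$$

For $j\ge0$, set $f_j=f(2^j)$, $\Delta_j=f_j-f_{j+1}$ and $E_j=\Delta_j+\nu4^j$. Convexity gives $\Delta_{j+1}\le2\Delta_j$, so $E_{j+1}\le4E_j$.

When $L>f_0$, (9) shows that the denominator of (8) is at least $(L-f_0+\nu)/4$. These times contribute at most $8\log(1+6/\nu)$.

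When $f_{j+1}<L\le f_j$, (9) gives $\|v\|\ge2^j$, $h\ge2^{j-1}$ and $L-f_{j+2}\le10h\|r\|$. The denominator of (8) is then at least $(L-f_{j+1}+E_{j+1})/16$. These times contribute at most $32\log(1+\Delta_j/E_{j+1})$.

Let $J\ge0$ be the least integer with $\nu4^J\ge1$. The terms with $j\ge J$ sum to at most $32\sum_j\Delta_j\le16$. For $j<J$, use $1+\Delta_j/E_{j+1}\le5E_j/E_{j+1}$. Since $E_0\le2$ and $E_J\ge1$, these terms sum to at most

$$32\big(J\log5+\log(E_0/E_J)\big)\le C\log(2/\nu).\qquad∎$$

### B.3 Proof of Lemma 4

Write $\xi=v^*-v$. In stage $l$ we have $L\le2\tau^{-2l}$, so $|\xi_i|\le2\tau^{2i-l}$. Hence $|v_i|\le3\tau^i$ for $i\le l$, and $v_{l-1}\ge\tau^{l-1}/2$ if $l\ge2$. With Lemma 2, this proves (a).

We prove (b) and (c) by a continuity argument. Suppose that, up to the current time, $h\le20\tau^l$ in each stage $l$. We derive (b) and (c) up to that time, and then improve the constant $20$ to $10$.

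For $i>l$, we have $|\xi_i|\le\tau^i(1+40/\tau)$. If $l<d$, this gives $\sum_{i>l}\tau^{-4i}\xi_i^2\le2\tau^{-2l-2}\le L$. If $l=d$, the sum is empty. In both cases the first $l$ coordinates carry at least half of the loss. Therefore

$$\|r\|^2\ge\tau^{-4l}L,\qquad \|P_{>j}r\|\le\sqrt{2\tau^{-4(j+1)}L}\le2\tau^{-2(j+1-l)}\|r\|\quad(j\ge l). \tag{10}$$

**Bound (b).** Let $\bar v=P_{<l}v^*$ and $\bar L=L(\bar v)\in[\tau^{-2l}/2,\tau^{-2l}]$. We have $\|v-\bar v\|\le10h$ and $\|\nabla L(\bar v)\|\le2\tau^{-3l}$. Convexity gives

$$L-\bar L\le10h\|r\|,\qquad \bar L-L\le20h\tau^{-3l}.$$

If $L\ge\bar L/2$, then (10) gives $\|r\|\ge\tau^{-3l}/2$, so

$$h\|r\|\ge\max\{|L-\bar L|/40,\ \tau^{-2l-1}/8\}.$$

If $L<\bar L/2$, then $h\ge\tau^l/80$, so $h\|r\|\ge\tau^{-l}\sqrt L/80$. Now integrate $\|r\|\le-\dot L/(h\|r\|)$ over $L\le2\tau^{-2l}$. The first range contributes at most $C\log\tau$, and the second at most $C$.

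**Bound (c).** By (10) and (b),

$$\|P_{>j}(W-W_0)\|_*\le\int\|P_{>j}r\|\sqrt h\le C\log\tau\sum_{k\le l}\tau^{k/2-2(j+1-k)}\le\tau^{(l-1)/2}\tau^{l-j-1}$$

for large $\tau$. The second bound in (c) follows from $\|P_{>j}u\|\le\|P_{>j}W\|/\sqrt h$ and (a).

Finally, (a) and (c) with $j=l$ give

$$h-6\le\|v\|\le4\tau^l+\sqrt h+2h/\tau .$$

For large $\tau$, this implies $h\le10\tau^l$ and closes the argument. ∎

### B.4 Proof of Lemma 5

**Step 1. Complex time.** We use an energy estimate along complex rays, a standard device for parabolic equations (Foias and Temam, 1979). We claim that there are absolute constants $c_1,C_1>0$ with the following property. If $\Lambda\|r(t_0)\|\le c_1$, the flow extends holomorphically to the sector

$$\{t_0+\rho e^{i\phi}:\ 0<\rho<\Lambda,\ |\phi|<\pi/4\},$$

and along each ray

$$\|b\|\le C\sqrt{h(t_0)},\qquad \int_0^\Lambda\|r\|^2d\rho\le C_1\Lambda\|r(t_0)\|^2. \tag{11}$$

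Write $h_0=h(t_0)$. Extend the polynomial differential equation to complex variables, keeping ordinary transposes. Along a ray,

$$dr/d\rho=-e^{i\phi}HAr,\qquad A=WW^\top+(b^\top b)I .$$

At $t_0$, we have $h_0I\preceq A\preceq4h_0I$ and $\|W\|+\|b\|\le3\sqrt{h_0}$. As long as $\int\|r\|d\rho\le1/100$, Grönwall's inequality gives

$$\|W-W(t_0)\|+\|b-b(t_0)\|\le3\sqrt{h_0}\,(e^{1/100}-1).$$

Hence $\|A-A(t_0)\|\le h_0/5$. It follows that $\|A\|\le5h_0$ and $\operatorname{Re}(e^{i\phi}\bar r^\top Ar)\ge h_0\|r\|^2/2$.

Set $\nu=1/(h_0\Lambda)$ and $\mathcal E=\bar r^\top(H+\nu I)^{-1}r$. Since $\|\nu(H+\nu I)^{-1}r\|\le\sqrt{\nu\mathcal E}$,

$$\frac{d\mathcal E}{d\rho}\le-h_0\|r\|^2+10h_0\sqrt{\nu\mathcal E}\,\|r\|\le-\frac{h_0}{2}\|r\|^2+\frac{50}{\Lambda}\mathcal E .$$

Initially $\mathcal E\le h_0\Lambda\|r(t_0)\|^2$. This gives the integral bound in (11), with $C_1=2e^{50}$, up to the current radius. For $c_1=1/(200\sqrt{C_1})$, Cauchy–Schwarz gives $\int\|r\|d\rho\le1/200$, so the threshold $1/100$ is never reached. The solution stays bounded and continues along every ray. The sector is star-shaped about $t_0$, so the claim follows.

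**Step 2. Covering the time interval.** We have $\|r\|\le\omega_\nu+\nu h$. Lemmas 2 and 3 with $\nu=t_*^{-2}$ give $\int_0^{t_*}\|r\|\le C\log t_*$.

Cut $[0,t_*]$ at $0=s_0<\dots<s_n=t_*$ so that $\int\|r\|=c_1/8$ on every piece except the last, where it is at most $c_1/8$. Then $n\le C\log t_*$. Since $\|r\|\le4$, the durations $\ell_i=s_i-s_{i-1}$ are at least $c_1/32$ for $i<n$.

For $t>0$ in piece $i$, put $\varrho=t-s_{i-2}$, where $s_{-1}=0$. Some $t_0\in[t-\varrho,t-\varrho/2]$ has $\|r(t_0)\|\le c_1/(2\varrho)$. Apply Step 1 with $\Lambda=2\varrho$. The resulting sector contains the disk of radius $\varrho/4$ about $t$, and $\|b\|\le C\sqrt{t_*}$ on that disk.

At the left endpoint of piece $i+1$, we have $\varrho=\ell_i$. For $c_2\le1$, (11) gives

$$\int_{s_i}^{s_i+c_2\ell_i}\|r\|\le c_1\sqrt{c_2C_1/2}.$$

For a small absolute $c_2$, this is less than $c_1/8$. Hence $\ell_{i+1}\ge c_2\ell_i$ whenever $i+1<n$.

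Cover $[1/t_*,t_*]$ by consecutive intervals $[t,t+\varrho/8]$, truncated at the ends of pieces. Within a piece, each full step multiplies $\varrho$ by $9/8$. The first and last pieces need at most $C\log t_*$ intervals. Any other piece $i+1$ needs at most

$$1+\log_{9/8}(1+\ell_{i+1}/\ell_i)\le C+\log_{9/8}(\ell_{i+1}/\ell_i).$$

The logarithms telescope, so the total number of intervals is at most $C\log t_*$.

**Step 3. Polynomial approximation.** On each interval, replace $b$ by the first $p$ terms of its Taylor series at the left endpoint. Cauchy's estimate bounds the error by $C\sqrt{t_*}\,2^{-p}$. After this replacement, the integral of $rb^\top$ over the interval, or any part of it, has rank at most $p$.

The omitted interval $[0,1/t_*]$ contributes at most $C/t_*$ in norm. For $p=\lceil2\log_2t_*\rceil$, the total error is at most

$$C/t_*+C\sqrt{t_*}\,2^{-p}\log t_*\le C/t_*,$$

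and the total rank is at most $C\log^2t_*$. ∎

### B.5 Proof of Lemma 6

Let $t_*=s^6$ and $g=(L-f(s))_+$, with $f$ as in Appendix B.2. We integrate $\|r\|^2/h\le-\dot L/h^2$ from $t_*$ onward. By (9), the times with $0<L\le f(s)$ have $h\ge s/2$, and they contribute at most $2/s^2$. The remaining times contribute at most $4g(t_*)$.

Suppose $g(t_*)>0$, so that $g>0$ on $[0,t_*]$. Let $w$ attain $f(s)$. Convexity gives $0<g\le\langle r,w-v\rangle$, and hence $\dot h=2\langle r,v\rangle\le2s\|r\|$. On $[0,t_*]$, it follows that

$$h\le6+2s\sqrt{12t_*}\le Cs^4 .$$

By (9) and $h\ge1/2$,

$$-\dot g\ge h\|r\|^2\ge\frac{hg^2}{(2h+s)^2}\ge\frac{g^2}{8h+4s^2}\ge\frac{g^2}{Cs^4}.$$

Therefore $g(t_*)\le Cs^4/t_*=C/s^2$. ∎

### B.6 Proof of Lemma 7

The matrix $K$ is the Gram matrix of the functions $e^{-\theta_it}$ on $[0,\infty)$, so it is positive definite. Cauchy's determinant formula gives

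$$(K^{-1})_{ii}=2\theta_i\prod_{j\ne i}\Big(\frac{\theta_i+\theta_j}{\theta_i-\theta_j}\Big)^2\le\prod_{k\ge1}\coth^4\frac{k}{2\sqrt n}.$$

The logarithm of the right-hand side is at most $8\sqrt n\int_0^\infty\log\coth u\,du=\pi^2\sqrt n$. The claim follows from $\lambda_{\min}(K)\ge1/\operatorname{tr}K^{-1}$. ∎
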